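# THE CRITICAL MODULUS OF CONTINUITY FOR SELECTIONS OF THE APPROXIMATE SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For $\varepsilon>0$, the ε-subdifferential of a Lipschitz convex function is a Lipschitz multifunction on every Banach space. We show that for its selections the critical modulus of continuity is $\sqrt t$. Every non-superreflexive space carries a Lipschitz convex function $f$ such that each selection of $\partial_1f$ has modulus at least $c\sqrt t$ for $t\le1$. Yet there is a nonreflexive space on which the ε-subdifferentials of all Lipschitz convex functions have $\frac12$-Hölder selections. The example rests on a monotone operator built from hysteresis.

## 0. Purpose and scope.

Let $f$ be a convex function on a real Banach space $E$. Its ε-subdifferential $\partial_\varepsilon f(x)$ consists of the $x^*\in E^*$ such that $f(x')\ge f(x)+\langle x^*,x'-x\rangle-\varepsilon$ for all $x'$. After the work of Asplund and Rockafellar [2] and Nurminskii [12], Hiriart-Urruty [7] proved that, for Lipschitz $f$, the Hausdorff distance $d_H$ satisfies

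$$d_H(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le \frac{k}{\min(\varepsilon,\varepsilon')}\,(\|x-x'\|+|\varepsilon-\varepsilon'|).\tag{0.1}$$

No geometric assumption on $E$ is needed. A subgradient method, however, uses one element $s(x)$ of $\partial_\varepsilon f(x)$. It is therefore natural to ask how much of (0.1) survives for the modulus

$$\omega_s(t)=\sup\{\|s(x)-s(x')\|:\ \|x-x'\|\le t\}.$$

In finite dimension the Steiner point gives a Lipschitz selection. In infinite dimension there is no uniformly continuous selector on the family of all bounded closed convex sets [16]. The classical remedy is to add a uniformly convex term to $f^*$. This gives Hölder selections on superreflexive spaces, by Pisier's renorming theorem [14]. We determine exactly how regular the selections must be for superreflexivity to be necessary.

* If $E$ is not superreflexive, some Lipschitz convex $f$ has $\omega_s(t)\ge c\sqrt t$ on $]0,1]$ for every selection $s$ of $\partial_1f$ (Theorem 4.3).
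* On a certain nonreflexive space, every 1-Lipschitz convex $f$ has a selection of $\partial_\varepsilon f$ with $\omega_s(t)\le C\sqrt{t/\varepsilon}$ (Theorem 3.2).

Thus the existence of $\alpha$-Hölder selections for all Lipschitz convex functions forces superreflexivity if and only if $\alpha>\frac12$. We do not determine the best exponent for each individual space.

The endpoint $\alpha=\frac12$ is the main difficulty. It is reached with a bounded operator satisfying $\langle Ty-Ty',y-y'\rangle\ge c\|y-y'\|^3$, with no logarithmic loss, on the unit ball of spaces which admit no uniformly convex renorming with uniform constants. These spaces come from the family of Pisier and Xu [15]. The operator is assembled from sweeping processes of Moreau [11], namely the play operator of hysteresis theory [8, 9] and a variant of Dahl's friction law [6]. The monotonicity of such processes is classical. What has to be proved is the cubic lower bound.

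The negative result uses the sequences of Brunel and Sucheston [4, 5], the theorem of Maurey and Pisier [10], and the homology covers used in [1]. The closest result of this kind that we know is that nontrivial Markov type implies superreflexivity [13]; we do not use it.

Part I reduces the positive result to the construction of $T$. Part II provides the components of $T$ and Part III assembles them. Part IV, which is independent of the others, contains the negative result. In Parts I–III, $c$ and $C$ denote positive absolute constants.

## I. Monotone regularization and truncated variation.

We begin with a form of Browder's regularization [3].

**PROPOSITION 1.1.** *Let $Y$ be a finite-dimensional normed space. Let $T$ be a continuous map from its unit ball $B$ to the unit ball of $Y^*$, with $\langle Ty-Ty',y-y'\rangle\ge c_0\|y-y'\|^3$. For every 1-Lipschitz convex $f$ on $Y^*$ there are $s(x,\varepsilon)\in\partial_\varepsilon f(x)$ with*

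$$\|s(x,\varepsilon)-s(x',\varepsilon')\|^2\le\frac{2\,(\|x-x'\|+|\varepsilon-\varepsilon'|)}{c_0\max(\varepsilon,\varepsilon')}.\tag{1.1}$$

PROOF. The domain of $f^*$ lies in $B$. Fix an auxiliary Euclidean structure. By Brouwer's theorem, $y\mapsto\operatorname{prox}_{f^*}(y+x-\frac\varepsilon2Ty)$ has a fixed point $y=s(x,\varepsilon)$ in $B$. It satisfies $y\in\partial f(x-\frac\varepsilon2Ty)\subset\partial_\varepsilon f(x)$. Monotonicity of $\partial f$ gives

$$\tfrac\varepsilon2\langle Ty-Ty',y-y'\rangle\le(\|x-x'\|+|\varepsilon-\varepsilon'|)\,\|y-y'\|,$$

and the same holds with $\varepsilon'$ on the left. ∎

Let $Y_d$ be the space of continuous functions $F$ on $[0,d]$ which vanish at $0$ and are affine between consecutive integers. We call $F$ *generic* if its values at the integers are distinct. For $I=[a,b]$ write $F(I)=F(b)-F(a)$ and $\operatorname{osc}_IF=\max_IF-\min_IF$. The set of values of $F$ on $I$ is written $F[I]$.

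Let $N_r(F;I)$ be the largest number of nonoverlapping subintervals $J$ of $I$ with $|F(J)|\ge r$, and put $N_r(F)=N_r(F;[0,d])$. The *truncated variation* is

$$V_r(F)=\sup\sum_j(|F(I_j)|-r)_+ ,$$

the supremum being over finite nonoverlapping families. We norm $Y_d$ by

$$\|F\|^3=\int_0^\infty rV_r(F)\,dr .$$

The right side is convex, even and 3-homogeneous, so this is a norm.

From now on $r$ and $\sigma$ run over the integer powers of 2. Since $\frac r2N_r\le V_{r/2}$ and $V_r\le\sum_{\sigma\ge r}2\sigma N_\sigma$, we have, up to absolute constants,

$$\|F\|^3\asymp\Psi(F):=\sum_r r^2V_r(F)\asymp\sum_\sigma\sigma^3N_\sigma(F).\tag{1.2}$$

**PROPOSITION 1.2.** *Let $I_1,\dots,I_N$ be nonoverlapping, with $\operatorname{osc}_{I_j}F\le r$ and $|H(I_j)|\ge10r$. Then*

$$V_r(F+H)+V_r(F-H)-2V_r(F)\ge rN .$$

PROOF. Take an optimal family for $V_r(F)$ and remove from its intervals the interiors of the $I_j$. The pieces $J$ that remain satisfy $\sum(|F(J)|-r)\ge V_r(F)-2rN$. Use these pieces together with the $I_j$ to test $V_r(F\pm H)$. Each $I_j$ contributes at least $8r$ to each test, and the triangle inequality on the pieces gives the result. ∎

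## II. Two families of monotone operators.

### Sweeping operators.

For $0\le\kappa\le\frac1{10}$ put

$$\beta(\eta)=1-\tfrac\kappa2(1-\eta)^2,\qquad \alpha(\eta)=-1+\tfrac\kappa2(1+\eta)^2 .$$

Given $\lambda>0$ and $F\in Y_d$, define continuous functions $P=P_{\kappa,\lambda}F$, $\xi$ and $\eta$, vanishing at $0$, by

$$F=P+\lambda\xi,\qquad \alpha(\eta)\le\xi\le\beta(\eta),\qquad \lambda\,d\eta=\kappa\,(dP-\eta\,|dP|).$$

Here $P$ may increase only on the *upper face* $\xi=\beta(\eta)$, and may decrease only on the *lower face* $\xi=\alpha(\eta)$.

These equations are solved explicitly on each interval where $F$ is monotone. On the upper face, for example, $dF=(1+\beta'(\eta)^2)\,dP$. We always have $|\eta|<1$, so that $\beta$ and $-\alpha$ lie in $[0.8,1]$. For $\kappa=0$, $P$ is the play operator.

During each phase in which $P$ moves in one direction, $F$ moves in that direction by at least $0.8\lambda$ more than $P$. Hence, writing $\operatorname{Var}$ for total variation,

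$$|F-P|\le\lambda,\qquad \operatorname{Var}P\le V_{\lambda/2}(F).\tag{2.1}$$

Put $S=\lambda(\xi,\eta)$ and $\Pi=(P,-\lambda\eta)$. Then $S+\Pi=(F,0)$, and $d\Pi$ is an outer normal to the face being touched. Let primes on $P,S,\Pi,\xi,\eta$ refer to a second input $G$. The *dissipation*

$$D_\lambda=\langle S-S',d\Pi-d\Pi'\rangle$$

is then a nonnegative measure on $[0,d]$, and

$$\int_0^t(F-G)\,d(P-P')=D_\lambda([0,t])+\tfrac12|\Pi(t)-\Pi'(t)|^2.\tag{2.2}$$

In particular, $S'\to S$ uniformly as $G\to F$ in $Y_d$, locally uniformly in $\lambda$.

When $(\xi,\eta)$ lies on a face, let $\gamma\in[0,2]$ be the horizontal distance from $(\xi',\eta')$ to that face. Put $w=\lambda(\gamma+|\eta-\eta'|)$. A direct computation gives $\langle S-S',d\Pi\rangle=\lambda\big(\gamma+\frac\kappa2(\eta-\eta')^2\big)|dP|$, whence

$$D_\lambda\ge\frac{\kappa}{4\lambda}\,w^2\,|dP|.\tag{2.3}$$

Define $A_\kappa:Y_d\to Y_d^*$ by

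$$\langle A_\kappa F,h\rangle=\int_0^\infty d\lambda\int_0^d h\,dP_{\kappa,\lambda}F .$$

Let $\check A_\kappa$ and $\check D_\lambda$ be the same objects after the time reversal $F\mapsto F(d-\cdot)-F(d)$, which is an isometry. All these constructions are symmetric under $F\mapsto-F$.

**PROPOSITION 2.1.** *We have $\langle A_\kappa F-A_\kappa G,F-G\rangle\ge\int_0^\infty D_\lambda([0,d])\,d\lambda$ and $|\langle A_\kappa F,h\rangle|\le C(\|F\|^3+\|h\|^3)$.*

PROOF. The first assertion follows from (2.2). For the second, write $h=\sum_rh_r$ with $h_r=P_{0,r/2}h-P_{0,r}h$. By (2.1), $|h_r|\le2r$ and $\operatorname{Var}h_r\le2V_{r/4}(h)$.

For $\lambda\ge r$ we have $|\int h_r\,dP_{\kappa,\lambda}F|\le2rV_{\lambda/2}(F)$. For $\lambda<r$, subtract $P_{\kappa,r}F$ and integrate by parts. This gives the bound $2rV_{r/2}(F)+8rV_{r/4}(h)$. Integrate in $\lambda$, sum over $r$ and use (1.2). ∎

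In the rest of Part II, $F$ is generic, $h\in Y_d$, and $G=F+\nu h$ with $\nu>0$ small. The next result detects a change of $h$ along a nearly monotone stretch of $F$.

**PROPOSITION 2.2.** *Let $a<t_0<b$. Suppose that $F\le F(t_0)$ on $[a,t_0]$ and $F(t_0)-F(a)\ge\rho_0>0$. On $[t_0,b]$ put $M(t)=\max_{[t_0,t]}F$, and suppose that $M-F\le\rho_0/8$ and $\operatorname{osc}F\le R$ there. Let $0<\kappa\le\min(\frac1{10},\frac{\rho_0}{8R})$.*

*Let $U_0,U_1\subset[t_0,b]$ be intervals on each of which $M$ increases by at least $\mu$, with $\operatorname{dist}(h[U_0],h[U_1])\ge\delta$. Then, for all small $\nu$,*

$$\int_0^\infty\frac{d\lambda}\lambda\int_{U_0\cup U_1}\mathbf 1\{w\ge c\kappa^2\nu\delta\}\,|dP|\ge c\mu .$$

PROOF. Let $a_0$ be the last time before $a$ at which $F=F(t_0)$, or $0$ if there is none. Let $F(t_0)-\rho$ be the minimum of $F$ on $[a_0,t_0]$, so that $\rho\ge\rho_0$. Fix $\lambda\in[\rho/8,\rho/4]$.

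The function $P+\lambda\beta(\eta)$ lies between $F$ and $F+2\lambda$, and it increases only while it equals $F$. At the minimum point it is below $F(t_0)$. It therefore equals $F$ at $t_0$, and it equals $M$ on $[t_0,b]$ as long as the lower face is not met. Since $M-F\le\lambda$, the state stays at a positive distance from that face. Moreover $dP\ge\frac12dM$ on $[t_0,b]$.

Put $y=1-\eta$, and let $dP_-$ be the negative part of $dP$. Then

$$d(ye^{\kappa P/\lambda})=\frac{2\kappa}\lambda\,(1-y)\,e^{\kappa P/\lambda}\,dP_- .\tag{2.5}$$

On $[a_0,t_0]$ the oscillation of $\kappa P/\lambda$ is at most 1. If $y\ge\frac12$ somewhere on this interval, apply (2.5) from the last such time to get $y(t_0)\ge1/(2e)$. Otherwise $a_0>0$, and $P$ decreases by at least $\rho-2\lambda\ge2\lambda$, so (2.5) gives $y(t_0)\ge2\kappa/e$. On $[t_0,b]$ the quantity $ye^{\kappa P/\lambda}$ is constant and $\kappa R/\lambda\le1$. Hence $y\ge c\kappa$ there.

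For small $\nu$, uniformly in $\lambda$, the state of $G$ also avoids the lower face on $[t_0,b]$, and $y'=1-\eta'\ge c\kappa$. So $P'-P=z+(\lambda/\kappa)\log(y/y')$ on $[t_0,b]$, for a constant $z$. Since $\nu h=\lambda(\xi'-\xi)+P'-P$, we obtain

$$|\nu h-z|\le C\kappa^{-2}w$$

whenever $\xi=\beta(\eta)$. On one of $U_0,U_1$ the left side is at least $\nu\delta/2$ throughout. It remains to integrate over $\lambda\in[\rho/8,\rho/4]$. ∎

Call $e$ a *$\rho$-summit* of an interval $W$ if, for $F$ or for $-F$, it is the maximum point on some $[a,b]\subset W$ and its value exceeds those at $a$ and $b$ by at least $\rho$. The next result compares $h$ on a rising stretch with $h$ at the summits.

**PROPOSITION 2.3.** *Let $\kappa=0$ and $t_1<t_2<b$. Suppose that $F(t_2)=F(t_1)+\mu$, $F(b)\le F(t_1)$ and $\operatorname{osc}_{[t_1,b]}F\le R$. Suppose that $|h(e)-h(t)|\ge\delta$ for all $t\in[t_1,t_2]$ and all $\frac\mu2$-summits $e$ of $[t_1,b]$. Then*

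$$\liminf_{\nu\to0}\ \nu^{-2}\int_{\mu/4}^R\check D_\lambda([t_1,t_2])\,d\lambda\ge\mu\delta^2/8 .$$

PROOF. Take a level $y\in\,]F(t_1),F(t_1)+\mu/2[$ which is not a value of $F$ at an integer. Let $t$ be the last time in $[t_1,t_2]$ with $F(t)=y$. Let $e$ be the maximum point of the excursion of $F$ above $y$ which starts at $t$. This excursion ends before $b$, so $e$ is a $\frac\mu2$-summit. Put $\lambda=(F(e)-y)/2$. As $y$ varies, these $\lambda$ fill a subset of $[\mu/4,R]$ of measure $\mu/4$.

In reversed time, and for small $\nu$, both states are on the upper face at $e$. Both plays then rest until their inputs have dropped by $2\lambda$, which happens near $t$. When the first state reaches the lower face, the other is at distance $\nu|h(t)-h(e)|+o(\nu)$ from it, in the units of $F$. This distance then decreases linearly to 0 while the first play moves. The resulting dissipation is $\frac12\nu^2|h(t)-h(e)|^2+o(\nu^2)$. Apply Fatou's lemma. ∎

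### Convex functions.

It remains to compare $h$ at two summits, however many others lie between them. The letter $K$ runs over $1,2,4,\dots$, unless the index $0$ is explicitly included.

**PROPOSITION 2.4.** *For $r\le R$ there is a convex function $\Theta=\Theta_{r,R}$ on $Y_d$ such that*

$$0\le\Theta\le2V_{r/2}+\sum_KK^{3/8}\,V_{rK^{1/4}},\tag{2.6}$$

*with the following property. Let $W_1,\dots,W_N$ be nonoverlapping, with $\operatorname{osc}_{W_j}F\le R$. Suppose that each $W_j$ has two $100r$-summits at which the values of $h$ differ by at least $\delta$. Then, for small $\nu$,*

$$\Theta(F+\nu h)+\Theta(F-\nu h)-2\Theta(F)\ge c\,\nu^2N\delta^2r/R^2 .\tag{2.7}$$

PROOF. *Definition.* Put

$$\ell_0=100R,\quad \omega_0=\frac r{100\ell_0},\quad \ell_K=\ell_0K^{1/4},\quad \omega_K=\omega_0K^{3/8}.$$

Then $\omega_0\ell_0+\sum_K\omega_K\ell_K/K\le r/2$. For $\psi\in\mathbf R^n$, extended by $\psi_0=\psi_{n+1}=0$, put

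$$Q_0(\psi)=\sum\psi_i^2,\qquad Q_K(\psi)=\sum\big(\psi_i^2/K+K(\psi_{i+1}-\psi_i)^2\big).$$

A *sample* is a sequence of integers $t_0\le\dots\le t_n$ in $[0,d]$, with $n\ge0$. With $\Delta_i=F(t_i)-F(t_{i-1})$, its *value* is

$$\sum_{i=1}^n(|\Delta_i|-r)+\sum_{K\ge0}\omega_K\max_{|\psi_i|\le1}\Big(\sum_i\psi_i\Delta_i-\ell_KQ_K(\psi)\Big).$$

Let $\Theta(F)$ be the supremum of these values. It is convex and nonnegative.

For $K\ge1$, split $F$ into $P_{0,\ell_K}F$ and a remainder bounded by $\ell_K$, and sum the remainder by parts. This bounds the $K$-th maximum by $V_{\ell_K/2}(F)+(n+1)\ell_K/(4K)$. The maximum for $K=0$ is at most $\sum|\Delta_i|$. Hence the value is at most the right side of (2.6) minus $nr/8$. This proves (2.6) and shows that optimal samples exist.

Fix an optimal sample with the fewest distinct times, and let $\psi^K$ be its maximizers.

*Three properties of this sample.*

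(a) Inserting a point increases $\sum|\Delta_i|$ by at most $2r$. Indeed, give both new increments the coefficient $\psi_i^K$ of the increment that was split, or use the coefficient 0 at an end. The other terms of the value then lose at most $2r$.

(b) We have $\sum_{K\ge0}\omega_K|\psi^K_{i+1}-\psi^K_i|<1$ for all $i$. To see this, repeat the point $t_i$. For one $K\ge1$, give the new zero increment the coefficient $(\psi_i^K+\psi^K_{i+1})/2$. Optimality yields $\omega_K\ell_KK(\psi_{i+1}^K-\psi_i^K)^2\le4r$, and (b) follows by summation.

(c) The values of $F$ at the distinct times of the sample alternately rise and fall. Otherwise all the copies of some time carry a value strictly between the two neighbouring values. By convexity they could be moved to one of the neighbouring times without loss.

*Every $100r$-summit $e$ belongs to the sample.* Say $e$ is a maximum point on $[a,b]$. We may take $a$ and $b$ to be integers. Suppose that $e$ is missing, and let $p<e<q$ be its neighbours in the sample, when they exist.

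One of them lies in $[a,b]$ and has value above $F(e)-10r$. Otherwise, inserting $e$ and if necessary $a$ and $b$ would gain at least $20r$ at a cost of at most $6r$. By symmetry, assume that $p$ is the higher of the neighbours lying in $[a,b]$. Then $q$ exists and $F(q)<F(p)$, since otherwise inserting $b$ would contradict (a).

By (c), $p$ is a local maximum of the sample. Moving its last copy to $e$ increases $\sum|\Delta_i|$ by at least $F(e)-F(p)$. By (b) the other terms lose strictly less, which is a contradiction.

*The constraints are inactive inside $W_j$.* Let $t_a<t_b$ be the two summits of $W_j$, where $a$ is the last index of the first and $b$ is the first index of the second. For $a<i\le b$, let $D(i)$ be the distance from $i$ to the integers outside $]a,b]$. Clearly $|\psi_i^0|<1$ for these $i$.

Let $K\ge1$ and $D(i_0)\ge100K$. Put $\zeta_i=(1-|i-i_0|/(100K))_+$ and $\psi=\psi^K$. The variation $(1-\theta\zeta^2)\psi$ is admissible for small $\theta>0$. Optimality, followed by a summation by parts, gives

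$$Q_K(\zeta\psi)\le K\sum(\zeta_{i+1}-\zeta_i)^2+\frac1{2\ell_K}\sum\zeta_i^2\psi_i\Delta_i\le\frac1{50}+\frac{\sqrt{200\,Q_K(\zeta\psi)}+2}{200}.$$

Hence $\psi_{i_0}^2\le Q_K(\zeta\psi)<1$.

*Proof of (2.7).* Let $\chi_K=\min(1,(D-100K)_+/K)$ on $]a,b]$, and $\chi_K=0$ elsewhere. Put $\varphi_0=\mathbf 1_{]a,b]}-\chi_1$ and $\varphi_K=\chi_K-\chi_{2K}$. Then $\sum_{K\ge0}\varphi_K=\mathbf 1_{]a,b]}$ and $Q_K(\varphi_K)\le C$.

To test $\Theta(F\pm\nu h)$, keep the sample and replace each $\psi^K$ by $\psi^K\pm\nu\tau\varphi_K/\omega_K$. This is admissible for small $\nu$. Adding the two tests cancels the terms of first order. The terms of second order give

$$2\nu^2\Big(\tau\,(h(t_b)-h(t_a))-\tau^2\sum_{K\ge0}\ell_KQ_K(\varphi_K)/\omega_K\Big).$$

The last sum is at most $CR^2/r$. Optimize over $\tau$. The perturbations belonging to different $W_j$ do not interact, so their contributions add. ∎

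## III. Hölder selections on a nonreflexive space.

**THEOREM 3.1.** *For every $d$ there is a continuous map $T$ from the unit ball of $Y_d$ to that of $Y_d^*$ such that*

$$\langle TF-TG,F-G\rangle\ge c\,\|F-G\|^3,$$

*where $c>0$ does not depend on $d$.*

PROOF. Let $m$ run over the powers of 2 from $m_0=2^{60}$ on. Put $\kappa_m=m^{-6}$ and $\Theta_m=\sum_rr^2\Theta_{r,m^{12}r}$. By (2.6) and (1.2), $0\le\Theta_m(F)\le C\|F\|^3$. Choosing one subgradient at each point, set

$$T_m=\partial\Theta_m+A_0+\check A_0+A_{\kappa_m}+\check A_{\kappa_m},\qquad T=\partial\Psi+\sum_mm^{-2}T_m .$$

All the terms are monotone. By Proposition 2.1 and the bounds on $\Psi$ and $\Theta_m$, $T$ is bounded by $C$ on the ball of radius 2.

Fix $h$ and a line $F_\theta=F_0+\theta h$ containing a generic point. All but finitely many of its points are then generic. The function $j(\theta)=\langle TF_\theta,h\rangle$ is nondecreasing. With $L=40m_0^{50}$, we shall prove that for almost every $\theta$

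$$c\|h\|^3\le j'(\theta)+j(\theta+L)-j(\theta-L).\tag{3.1}$$

Fix $\theta$ such that $F=F_\theta$ is generic and $j$, together with the contribution of each summand of $T$, is differentiable at $\theta$.

*Step 1: regular intervals.* For each $\sigma$ choose $N_\sigma(h)$ nonoverlapping intervals $I$ with $|h(I)|\ge\sigma$. Call such an $I$ *regular* if $N_{\sigma/n}(h;I)\le4n^4$ for all $n=1,2,4,\dots$. Counted with weight $\sigma^3$, the other intervals have total weight at most

$$\sum_\sigma\sum_n\frac{\sigma^3N_{\sigma/n}(h)}{4n^4}=\frac12\sum_\sigma\sigma^3N_\sigma(h).$$

By (1.2), the regular intervals have total weight at least $c\|h\|^3$. Call an interval *$m$-flat* if the oscillation of $h$ on it is at most $\sigma/m$. A regular interval is a union of at most $5m^4$ intervals which are $m$-flat.

*Step 2: a chain of scales.* Put $R_m=\sigma m^{50}$. Every regular $I$ has one of the following two properties.

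* (A) Some subinterval $J$ has $\operatorname{osc}_JF\le R_{m_0}$ and $|h(J)|\ge\sigma/4$.
* (B) For some $m$, with $R=R_{2m}$ and $\delta=\sigma/m$, there is a subinterval $W$ with $\operatorname{osc}_WF\le R$ which contains two $m$-flat intervals $U,U'$. On each of them $\operatorname{osc}F\ge R/m^5$, and $\operatorname{dist}(h[U],h[U'])>10\delta$.

Suppose that both fail. Then $\operatorname{osc}_IF>R_{m_0}$. For each $m$ with $R_m\le\operatorname{osc}_IF$, take an initial segment of $I$ on which $\operatorname{osc}F=R_m$. It contains an $m$-flat interval $U_m$ on which $\operatorname{osc}F\ge R_m/(5m^4)$. Define $U'_m$ in the same way from the other end of $I$.

The failure of (B) applies to each pair $(U_m,U_{2m})$, to each pair $(U'_m,U'_{2m})$, and to $(U_m,U'_m)$ for the largest $m$. The failure of (A) applies to the two end segments of index $m_0$. Hence

$$|h(I)|\le\frac\sigma2+36\sum_m\frac\sigma m<\sigma ,$$

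a contradiction.

*Step 3: analysis of (B).* Put $\mu=R/m^{11}$ and $r=R/m^{12}$. We claim that one of the following holds inside $W$, up to a change of sign of $F$ and a reversal of time.

1. The hypotheses of Proposition 2.2 hold, with $\kappa=\kappa_m$.
2. The hypotheses of Proposition 2.3 hold.
3. There are two $100r$-summits at which the values of $h$ differ by at least $\delta$.

Suppose that none holds. The intervals $U,U'$ are disjoint; say $U$ comes first. Changing the sign of $F$ if necessary, choose $a<a'$ in $U$ with $F(a')-F(a)\ge R/m^5$. Put $\rho_0=R/(2m^5)$. Let $t_0$ be the first time after $a$ at which $F=F(a)+\rho_0$, and let $M$ be the running maximum of $F$ from $t_0$. Let $b$ be the first time in $W$ after $t_0$ at which $M-F=R/m^6$. There are three cases.

If there is no such $b$, then $M$ increases by at least $\mu$ on both $[t_0,a']$ and $U'$. So 1 holds, which is excluded.

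If $b\le a'$, then $U$ contains a $100r$-summit of $W$.

If $b>a'$, then $M$ passes through all the levels between $F(b)$ and $M(b)$. By Step 1 there is an $m$-flat interval $U_1=[t_1,t_2]\subset[t_0,b]$, with $F=M$ at both ends, such that $F(t_1)\ge F(b)$ and $F(t_2)=F(t_1)+\mu$. Since 1 fails, $h[U_1]$ is within $\delta$ of $h[U]$. Since 2 fails, it is also within $\delta$ of the value of $h$ at some $\frac\mu2$-summit, and $\mu/2\ge100r$.

In both remaining cases, $h[U]$ is within $3\delta$ of the value of $h$ at a $100r$-summit of $W$. Reversing time gives the same for $U'$. Since 3 fails, $\operatorname{dist}(h[U],h[U'])\le7\delta$, contrary to (B).

*Step 4: summation.* Apply Proposition 1.2 with $H=Lh$ and $r=R_{m_0}$. The total weight of the intervals with property (A) is then at most

$$\Psi(F+Lh)+\Psi(F-Lh)-2\Psi(F)\le L\,\big(j(\theta+L)-j(\theta-L)\big).$$

Now fix $m$, and let $n_i(\sigma)$ count the intervals for which alternative $i$ holds with this $m$. Let $j_m'$ be the derivative of $\langle T_mF_\theta,h\rangle$. In each estimate below we first take finitely many $\sigma$ and let $\nu\to0$.

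For alternative 1, use (2.3), Propositions 2.1 and 2.2, and the geometric sum

$$\sum_\sigma(\kappa_m^2\nu\sigma/m)^2\,\mathbf 1\{w\ge c\kappa_m^2\nu\sigma/m\}\le Cw^2 .$$

They give $j_m'\ge c\sum_\sigma n_1(\sigma)\,\kappa_m^5\,\mu\delta^2$.

For alternative 2, a given $\lambda$ lies in $[\mu/4,R]$ for at most $m$ values of $\sigma$. So Proposition 2.3 gives $j_m'\ge c\sum_\sigma n_2(\sigma)\,\mu\delta^2/m$.

For alternative 3, distinct $\sigma$ correspond to distinct terms of $\Theta_m$. So (2.7) gives $j_m'\ge c\sum_\sigma n_3(\sigma)\,\delta^2r^3/R^2$.

The three coefficients are at least $\sigma^3m^7$, $\sigma^3m^{36}$ and $\sigma^3m^{12}$ respectively. Since $j'\ge\sum_mm^{-2}j_m'$, the total weight of the intervals with property (B) is at most $Cj'(\theta)$. This proves (3.1).

Integrating (3.1) over $[0,1]$ gives $c\|h\|^3\le j(1+L)-j(-L)$. After rescaling $h$, this is the required inequality whenever $F$ or $G$ is generic. Non-generic points form a null set, and a finite-dimensional monotone map is measurable. Convolving $T$ with a smooth probability density supported in the unit ball therefore gives a continuous map satisfying the inequality for all pairs. Finally, divide by $C$. ∎

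Restriction $Y_{d+1}\to Y_d$ is a contraction, and extension by a constant is an isometric right inverse. Hence $Y_d^*\subset Y_{d+1}^*$ isometrically. Let $E_0$ be the completion of $\bigcup_dY_d^*$.

**THEOREM 3.2.** *The space $E_0$ is not reflexive. For every 1-Lipschitz convex function $f$ on $E_0$ there are $s(x,\varepsilon)\in\partial_\varepsilon f(x)$, for $x\in E_0$ and $\varepsilon>0$, such that*

$$\|s(x,\varepsilon)-s(x',\varepsilon')\|\le C\left(\frac{\|x-x'\|+|\varepsilon-\varepsilon'|}{\max(\varepsilon,\varepsilon')}\right)^{1/2}.$$

PROOF. The evaluations $x_n:F\mapsto F(n)$ form a bounded sequence in $E_0$. The functions with a single unit increment, on $[i-1,i]$, define a bounded sequence $y_i$ in $E_0^*$. We have $\langle y_i,x_n\rangle=1$ for $i\le n$, and $0$ otherwise. The two iterated limits differ, so $E_0$ is not reflexive.

Apply Proposition 1.1 and Theorem 3.1 to the restriction of $f$ to each $Y_d^*$, obtaining $s_d$. For $x,x'$ in $\bigcup Y_d^*$, define $\langle s(x,\varepsilon),x'\rangle$ as the limit of $\langle s_d(x,\varepsilon),x'\rangle$ along a fixed free ultrafilter. The subgradient inequality and (1.1) pass to the limit. They then extend to $E_0$ by density. ∎

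REMARK. The conclusion extends to truncated ε-subdifferentials. Let $f$ be proper and convex on $E_0$, and suppose that $\partial f$ meets the ball $\varrho B^*$ of $E_0^*$ at each point of a set $S$. By [7, Propositions 2.1 and 2.3], $\partial_\varepsilon f\cap\varrho B^*$ coincides on $S$ with the ε-subdifferential of a $\varrho$-Lipschitz convex function. So it has a $\frac12$-Hölder selection on $S$.

## IV. The obstruction in non-superreflexive spaces.

Let $E$ be non-superreflexive, and let $p\in[1,2]$ be the supremum of its Rademacher types. Constants may now depend on $E$. We use two published results.

* By Maurey and Pisier [10], $\ell_p$ is finitely representable in every closed subspace of $E$ of finite codimension.
* By Brunel and Sucheston [4, 5], every non-superreflexive space has finitely representable in it a space $Z$ with a basis $(e_t)$ of the following kind. The norm of $\sum a_te_t$ is unchanged by spreading the indices, and it does not increase when two consecutive coefficients are replaced by their sum.

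Take such a $Z$ for a closed hyperplane $H$ of $E$. Put $d_j=e_{2j}-e_{2j-1}$ and $a(k)=\|d_1+\dots+d_k\|$. Deleting a term of $\sum s_jd_j$ does not increase the norm, so $(d_j)$ is unconditional. Consequently $a$ is nondecreasing and subadditive, and $a(k)\le k^{1/p+o(1)}$. Deleting the negative terms and averaging $2k$ shifts gives

$$\sum_{j\le k}s_j\le\frac{2k}{a(k)}\,\Big\|\sum_{j\le k}s_jd_j\Big\| .\tag{4.1}$$

**PROPOSITION 4.1.** *Given $\Lambda$ and $\vartheta>0$, there is a random increasing $\Lambda$-tuple of integers, with finite support and rational probabilities, such that any two subtuples of equal length have laws within $\vartheta$ in total variation.*

PROOF. Suppose that no law on the increasing $\Lambda$-tuples of $\{1,\dots,M\}$ achieves $\vartheta/2$. By the minimax theorem there are functions $g_{A,B}$ with values in $[-1,1]$, indexed by pairs of index sets of equal size, such that

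$$\sum_{A,B}\big(g_{A,B}(t|_A)-g_{A,B}(t|_B)\big)\ge\vartheta/2$$

for every increasing tuple $t$. If $M$ is large in terms of $\Lambda$ and $\vartheta$, Ramsey's theorem gives a $\Lambda$-element set on whose subtuples each $g_{A,B}$ is nearly constant. This is a contradiction. A small perturbation makes the probabilities rational. ∎

In the next statement every vertex has three *ports*, and each edge joins two ports. A port may be unused.

**PROPOSITION 4.2.** *For each integer $R\ge2$ there are integers $n\le C\sqrt R$, $n\ge2$, and $k_0$ with the following property. For every multiple $k$ of $k_0$ and every $\vartheta>0$ there are*

* *a finite connected graph $\Gamma$ of girth greater than $R$, with at most a proportion $\vartheta$ of its ports unused,*
* *functionals $\varphi_x\in Z^*$ attached to the vertices, and vectors $v(x,e)\in Z$ attached to the ports,*

*such that, with $u_x=\sum_ev(x,e)$:*

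(i) *$\|\varphi_x\|\le2$ and $\|v(x,e)\|\le C\,a(kn)/a(k)$;*

(ii) *$v$ takes opposite values at the two ends of each edge;*

(iii) *$|\langle\varphi_z,u_x\rangle|\le C$ for all $x,z$, and $\langle\varphi_z,u_x\rangle\ge2$ if $x,z$ are at distance at most $R$.*

PROOF. *Patterns.* Take a finite cubic graph $G$ of girth greater than $R$. A *pattern* consists of a bijection $\lambda_g$ from the edges at $g$ to $\mathbf Z/3$, for each vertex $g$, together with a sign for each edge. Let $k_0$ be the number of patterns.

A pattern determines numbers $\tau_e\in\{\pm\frac12,\pm\frac32\}$ on the oriented edges $e=(g,g')$, changing sign with the orientation, by

$$\tau_e\equiv\lambda_{g'}(e)-\lambda_g(e)+\tfrac32\pmod3 .$$

The sign attached to the edge decides between $\frac32$ and $-\frac32$ when necessary.

Consider increasing tuples $(t_h)$ indexed by the half-integers with $|h|<n+4R+40$. Call $[t_{i-1/2},t_{i+1/2}]$ the $i$-th *arc*. For a tuple placed at $g$, give this arc the label $e$ when $i\equiv\lambda_g(e)$.

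Tuples $t$ at $g$ and $t'$ at $g'$ are *compatible* if each arc of $t$ with label $e$ and index $i$ is the union of the arcs $i+\tau_e\pm\frac12$ of $t'$. We impose this for $|i|\le n+4R+35$, for one chosen orientation of $e$. Away from the ends the condition is symmetric, and the arcs labelled $e$ of the two tuples alternate and tile an interval. Compatibility is the equality of a fixed subtuple of $t$ with a fixed subtuple of $t'$.

*The graph.* Take $k$ consecutive blocks of integers and assign patterns to them, using each pattern equally often. In each block, independently, draw a tuple as in Proposition 4.1, with precision $\vartheta/k$. Realize this law as the uniform law on a finite set $\Omega$.

For each edge $(g,g')$ of $G$ we can match all but a proportion $\vartheta$ of $\{g\}\times\Omega$ with points of $\{g'\}\times\Omega$, in such a way that matched points are compatible in every block. The resulting graph maps to $G$ locally injectively, so its girth exceeds $R$. Let $\Gamma$ be a component in which at most a proportion $\vartheta$ of the ports are unused.

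*Vectors and functionals.* Represent an arc $[t,t']$ by $e_{t'}-e_t$. Let $A(x,e)$ be the sum, over all blocks, of the arcs of $x$ with label $e$ and $|i|\le n$. Put $T_x=\sum_eA(x,e)$. In each block, $T_x$ telescopes to $e_{t_{n+1/2}}-e_{t_{-n-1/2}}$.

For matched $x,y$, put

$$b(x,e)=\tfrac12T_x+\tfrac12T_y-A(x,e)-A(y,e),$$

and put $b=0$ at unused ports. By the tiling property, $b(x,e)$ is in each block a combination, with bounded coefficients, of boundedly many differences $e_t-e_{t'}$. In each difference, $t$ and $t'$ lie within a bounded number of arcs of $x$ from the same one of the points $t_{\pm(n+1/2)}(x)$. Define

$$v(x,e)=\frac{10}{a(k)}\Big(\tfrac12T_x-A(x,e)-\tfrac12b(x,e)\Big).$$

Then (ii) and the bound on $v$ hold, and $u_x=\frac5{a(k)}\big(T_x-\sum_eb(x,e)\big)$.

In each block let $q_z(t)$ be the proportion of the indices $|h|\le n+\frac12$ with $t_h(z)\le t$. On the vectors $\sum w_te_t$ having sum zero in each block, put

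$$\varphi_z\Big(\sum w_te_t\Big)=\frac{a(k)}k\sum_tq_z(t)\,w_t .$$

The last sum is an average of functionals, each of which adds one tail sum from every block. Merging coefficients and using (4.1), we get $\|\varphi_z\|\le2$. Extend $\varphi_z$ to $Z$ by the Hahn–Banach theorem. The first part of (iii) follows from $0\le q_z\le1$.

*Nearby vertices.* Follow a shortest path from $z$ to $x$, of length at most $R$, in one block. An arc carrying the label of the next edge splits into two arcs at the next vertex. One of these carries the label of the following edge, and its index differs by $\tau_e\pm\frac12$ from that of the original arc.

Consequently every third arc of $z$, with index $i$ in the relevant range, contains an arc of $x$ with index $i+D+O(1)$. Here $D$ is the sum of these shifts and does not depend on $i$. Hence, for $t$ within a bounded number of arcs of $t_h(x)$ and $h=\pm(n+\frac12)$, the number $q_z(t)$ is within $C/n$ of $(h-D+n)/(2n)$ truncated to $[0,1]$.

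The contribution of this block to the pairing of $q_z$ with $T_x-\sum_eb(x,e)$ is therefore at least $1-(|D|+C)/n$.

For a uniformly random pattern the shifts are bounded and have mean zero. Each is independent of all but boundedly many others, because the path visits distinct vertices of $G$. So the average of $|D|$ over the blocks is at most $C\sqrt R$. Taking for $n$ a large multiple of $\sqrt R$ gives $\langle\varphi_z,u_x\rangle\ge\frac52$. ∎

**THEOREM 4.3.** *On every non-superreflexive Banach space $E$ there are a Lipschitz convex function $f$ and $c>0$ such that every selection $s$ of $\partial_1f$ satisfies*

$$\omega_s(t)\ge c\sqrt t\qquad(0<t\le1).$$

PROOF. Fix $R$. Since $a(k)\le k^{1/p+o(1)}$, some $k=k_0n^j$ satisfies $a(kn)\le2n^{1/p}a(k)$. Apply Proposition 4.2 with this $k$, and with a $\vartheta$ that will be chosen below in terms of $R$. Then $\|v\|\le CR^{1/(2p)}$.

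*A cover of $\Gamma$ in $\ell_p$.* Fix a vertex $x_0$. Let $\mathcal A$ be the family of edge sets $A$ whose boundary modulo 2 is $x_0+x$ for some vertex $x=x(A)$. Join $A$ to $A\triangle\{e\}$ for each edge $e$ at $x(A)$. This graph is a finite cover of $\Gamma$. If $|A\triangle A'|\le R$, then $A\triangle A'$ contains no cycle, so it is a path from $x(A)$ to $x(A')$.

Let $\pi_A$ be the product law on $\{0,+,-\}^{\text{edges}}$ in which each coordinate is 0 with probability $1-1/R$, and otherwise is $+$ or $-$ according as the edge belongs to $A$ or not. Put $\xi_A=\pi_A^{1/p}$ and $\psi_A=\pi_A^{1-1/p}$, both vanishing off the support of $\pi_A$. These are unit vectors of $\ell_p$ and of its dual, and

$$\langle\psi_{A'},\xi_A\rangle=(1-1/R)^{|A\triangle A'|}.$$

For adjacent $A,A'$ we have $\|\xi_A-\xi_{A'}\|=(2/R)^{1/p}$.

*A function for one value of $R$.* Embed the span of the vectors $v$ in $H$ with distortion at most 2. By Mazur's lemma and the Maurey–Pisier theorem, embed the span of the $\xi_A$ in $H$ so that the sum of the two spans is direct, with bounded projections. Write $E=H\oplus\mathbf Re_0$, with coordinate functional $e_0^*$. Extend each $\varphi_x$ and each $\psi_A$ to $E$, with norm at most $C$, so that it vanishes on the other span and on $e_0$. Put

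$$f_R=\max_A\big(C_1\psi_A+\varphi_{x(A)}\big).$$

If the constant $C_1$ is large enough, (iii) gives

$$f_R(\xi_A)=C_1,\qquad f_R(\xi_A-u_{x(A)})\le C_1-2 .\tag{4.2}$$

Indeed, for the terms with $|A\triangle A'|\le R$ we use $\langle\varphi_{x(A')},u_{x(A)}\rangle\ge2$. For the others we use $\langle\psi_{A'},\xi_A\rangle\le1/e$. The Lipschitz constant of $f_R$ is bounded independently of $R$ and $\vartheta$.

*One function for all $R$.* Let $X_R\subset H$ be the finite set of points occurring in (4.2), and put

$$f=\sup_{R\ge2}\big(f_R+(1-1/R)\,e_0^*-c_R\big).$$

Choose $c_R\ge0$ and then $t_R$ inductively. First take $c_R$ so large that the new term lies below the earlier supremum on the earlier sets $t_{R'}e_0+X_{R'}$. Then take $t_R$ so large that the new term dominates the earlier ones on $t_Re_0+X_R$. The function $f$ is convex and Lipschitz, and it equals its $R$-th term on $t_Re_0+X_R$.

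Let $s$ be a selection of $\partial_1f$, and put $s_A=s(t_Re_0+\xi_A)$. By (4.2), $\langle s_A,u_{x(A)}\rangle\ge1$. Average this over $A\in\mathcal A$. By (ii), the two ports of an edge contribute $\langle s_A-s_{A'},v\rangle$. The $s_A$ are bounded by the Lipschitz constant of $f$, so

$$1\le CR^{1/(2p)}\big(\omega_s(CR^{-1/p})+\vartheta\big).$$

With $\vartheta$ chosen as a small multiple of $R^{-1/(2p)}$, we get $\omega_s(CR^{-1/p})\ge cR^{-1/(2p)}$ for every $R\ge2$. Since $\omega_s$ is nondecreasing, the theorem follows. ∎

**COROLLARY 4.4.** *Suppose that, for every Lipschitz convex function $f$ on $E$ and every $\varepsilon>0$, the multifunction $\partial_\varepsilon f$ has a selection with $\omega_s(t)=o(\sqrt t)$ as $t\to0$. Then $E$ is superreflexive. This applies in particular to Lipschitz selections. The statement is false with $O(\sqrt t)$ in place of $o(\sqrt t)$.*

PROOF. Combine Theorems 4.3 and 3.2. ∎
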